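\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}[1]{\widetilde{#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Localized spectrum slicing without polynomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a Hermitian matrix $A$ with spectrum in $[-1,1]$, the localized
spectrum slicing (LSS) method of Lin approximates a Gaussian function of
$A$ from overlapping principal submatrices. Lin proved that, with
complete local eigen-decompositions and up to a compression tolerance,
the error is exponentially small in the width of the overlap. We give a
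short, self-contained proof that uses neither polynomial approximation
nor complex analysis. A diagonal scaling and one differential inequality
give the decay of a matrix Gaussian. The error made by passing to a
submatrix is then an instance of the same decay, for a Hermitian matrix
of twice the size. The resulting bound has a smaller prefactor and twice
the exponential rate of the original one, and it holds in the $2$-norm
on each block of columns.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a sparse Hermitian matrix $A\in\mathbb{C}^{n\times n}$, scaled
so that $\norm{A}_{2}\le 1$, whose eigenvectors are wanted for the
eigenvalues close to some $\mu\in\mathbb{R}$. These eigenvectors are
singled out by the matrix function $f_{\sigma,\mu}(A)$, where
\[
  f_{\sigma,\mu}(x)=e^{-(x-\mu)^{2}/\sigma^{2}},\qquad \sigma>0.
\]
Lin~\cite{Lin} calls $f_{\sigma,\mu}(A)$ the \textit{localized spectrum
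slicing (LSS) operator} and computes a sparse approximation $\wt{f}$ to
it by divide and conquer. The graph of $A$ is cut into pieces, and each
piece is enlarged by $m$ layers of neighbors. The submatrix on each
enlarged piece is diagonalized, and its Gaussian is compressed with
tolerance $\wt{\tau}$. The main theorem~\cite[Theorem 3.4]{Lin} states
that for every $\alpha>0$,
\begin{equation}
  \norm{f_{\sigma,\mu}(A)-\wt{f}}_{\max}\le
  2K\rho^{\frac m2+1}+\wt{\tau},
  \qquad
  \rho=\frac{1}{1+\alpha\sigma},\quad
  K=\frac{2e^{\alpha^{2}}}{\rho\alpha\sigma}
   =\frac{2e^{\alpha^{2}}}{1-\rho}.
  \label{eqn:lin}
\end{equation}

The proof in~\cite{Lin} starts from Bernstein's theorem on best
polynomial approximation and a bound for the Gaussian on ellipses in the
complex plane. These give two separate estimates. One is the decay of
the entries of $f_{\sigma,\mu}(A)$, used for the rows outside an
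enlarged piece. The other compares $A$ with a submatrix through an
induction on matrix powers, and is used for the rows inside.

\subsection{Contribution}

We prove Eq.~\eqref{eqn:lin} from a single estimate, which rests on an
elementary fact: for any square matrix $Z$,
\begin{equation}
  \norm{Z-Z^{*}}_{2}\le 2\alpha
  \quad\Longrightarrow\quad
  \norm{e^{-Z^{2}}}_{2}\le e^{\alpha^{2}}.
  \label{eqn:key}
\end{equation}
After a diagonal scaling, this is the decay property of the matrix
Gaussian. No second estimate is needed to compare two Hermitian matrices
$A$ and $B$, because $\frac12(f_{\sigma,\mu}(A)-f_{\sigma,\mu}(B))$ is
the off-diagonal block of the Gaussian of
\[
  \frac12\begin{pmatrix}A+B&A-B\\ A-B&A+B\end{pmatrix},
\]
and the two halves of this matrix are coupled only where $A$ and $B$
differ.

Bernstein's theorem, the ellipses, the induction on powers and the
distinction between two kinds of rows all drop out. The proof uses only
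basic linear algebra and the derivative of a matrix exponential. It
covers every $\mu\in\mathbb{R}$, $\sigma>0$, $\alpha>0$ and integer
$m\ge 0$, and it improves the term $2K\rho^{m/2+1}$ in
Eq.~\eqref{eqn:lin} to $2e^{\alpha^{2}}\rho^{m+1}$.

\subsection{Related work}

The polynomial approach to decay was developed for inverses of banded
matrices~\cite{DMS} and then for analytic functions of banded and sparse
matrices~\cite{BG,BR,BBR}. It is also the usual way to bound the effect
of a local change of the matrix~\cite{PT} and the error of
divide-and-conquer methods~\cite{CKM}. The shortest proof of
Eq.~\eqref{eqn:lin} that we can assemble from this literature uses the
fact that a polynomial of degree at most $m$ has the same relevant
columns at $A$ and at the submatrix. This shortens the argument
of~\cite{Lin} and already gives $2K\rho^{m+1}+\wt{\tau}$. It still needs
the bound on ellipses and Bernstein's theorem, whose proof requires a
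conformal map, Cauchy estimates for Chebyshev coefficients, and the
summation of their tail. That summation is the source of the factor
$(1-\rho)^{-1}$ in $K$.

The devices used here have a history of their own. Conjugation by an
exponential weight is the method of Combes and Thomas~\cite{CT}.
Weighted energy inequalities for heat semigroups are due to
Gaffney~\cite{Gaffney} and Davies~\cite{Davies87,Davies93}. A recent
version for $e^{-\beta H}$, with $H$ a positive semidefinite lattice
Hamiltonian, is in~\cite[Appendix A]{OYL}. Theorem~\ref{thm:decay}
adapts this method to the square of an indefinite matrix, with no
assumption on row sums or vertex degrees. The value $1+\alpha\sigma$ of
the scaling parameter is taken from~\cite{Lin}.

Beckermann, Kressner and Schweitzer~\cite[Lemma 2.2]{BKS} express a
difference of matrix functions as a block of a function of a block
triangular matrix. We use a Hermitian counterpart of their identity,
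which is the splitting into even and odd parts familiar from the method
of images. It preserves the hypotheses of the decay estimate, so that
the estimate applies without change. We are not aware of an earlier
proof of Eq.~\eqref{eqn:lin} that combines these devices.

\subsection{Contents}

Section~\ref{sec:prelim} fixes the notation and proves the decay
estimate. Section~\ref{sec:lss} applies it to the doubled matrix,
recalls the LSS construction, and deduces the error bound.
Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The numbers $\mu\in\mathbb{R}$, $\sigma>0$ and $\alpha>0$ are arbitrary
and fixed. We write $f=f_{\sigma,\mu}$ and take $\rho,K$ from
Eq.~\eqref{eqn:lin}. For index sets $\mc{I}$ and $\mc{J}$, the block of
a matrix $H$ with these rows and columns is $H_{\mc{I},\mc{J}}$, and a
colon stands for all indices. We write $H^{*}$ for the conjugate
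transpose, $\norm{\cdot}_{2}$ for the Euclidean and spectral norms, and
$\norm{H}_{\max}$ for the largest modulus of an entry. Passing to a
block, and in particular to one entry, does not increase the spectral
norm.

In the graph of a Hermitian matrix $H$, the indices $p$ and $q$ are
neighbors when $H_{pq}\ne 0$. The distance $d_{H}(p,\mc{J})$ is the
least number of edges in a path from $\mc{J}$ to $p$. It is $0$ for
$p\in\mc{J}$, and $\infty$ if there is no such path.

\subsection{Decay property of the matrix Gaussian}

The following theorem contains all of the analysis in this paper.

\begin{theorem}\label{thm:decay}
Let $H$ be Hermitian with $\norm{H}_{2}\le 1$, and let $r\ge 0$ be an
integer. If $d_{H}(p,\mc{J})\ge r$ for all $p\in\mc{I}$, then
\[
  \norm{f(H)_{\mc{I},\mc{J}}}_{2}\le e^{\alpha^{2}}\rho^{r}.
\]
\end{theorem}

\begin{proof}
Let $\phi_{p}=\min\{d_{H}(p,\mc{J}),r\}$. For $z\ne 0$ put
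$W_{z}=\mathrm{diag}(z^{\phi_{p}})$ and $H_{z}=W_{z}HW_{z}^{-1}$, so
that $(H_{z})_{pq}=z^{\phi_{p}-\phi_{q}}H_{pq}$. If $H_{pq}\ne 0$, then
$k=\phi_{p}-\phi_{q}$ is $0$ or $\pm 1$, and so
$z^{k}-z^{-k}=k(z-z^{-1})$. Hence
\[
  H_{z}-H_{1/z}=(z-z^{-1})\,C,\qquad
  C_{pq}=(\phi_{p}-\phi_{q})H_{pq}.
\]
At $z=\sqrt{-1}$ both matrices on the left are unitarily similar to $H$
and $\abs{z-z^{-1}}=2$, which shows that $\norm{C}_{2}\le 1$.

Now fix $z=1/\rho=1+\alpha\sigma$ and let $Z=(H_{z}-\mu I)/\sigma$.
Since $z$ is real, $H_{z}^{*}=H_{1/z}$, and
\[
  \norm{Z-Z^{*}}_{2}\le\frac{z-z^{-1}}{\sigma}=\alpha(1+\rho)\le 2\alpha.
\]
Every solution $u(t)=e^{-tZ^{2}}u(0)$ of $u'=-Z^{2}u$ therefore
satisfies
\[
  \frac{d}{dt}\norm{u}_{2}^{2}
  =-2\,\mathrm{Re}\,(Z^{*}u)^{*}(Zu)
  =\tfrac12\norm{Zu-Z^{*}u}_{2}^{2}-\tfrac12\norm{Zu+Z^{*}u}_{2}^{2}
  \le 2\alpha^{2}\norm{u}_{2}^{2}.
\]
So $e^{-2\alpha^{2}t}\norm{u(t)}_{2}^{2}$ is nonincreasing, and
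$\norm{e^{-Z^{2}}}_{2}\le e^{\alpha^{2}}$, as claimed in
Eq.~\eqref{eqn:key}. Finally $f(H)=W_{z}^{-1}e^{-Z^{2}}W_{z}$, with
$\phi=r$ on $\mc{I}$ and $\phi=0$ on $\mc{J}$. Thus
$f(H)_{\mc{I},\mc{J}}=\rho^{r}(e^{-Z^{2}})_{\mc{I},\mc{J}}$, and the
bound follows.
\end{proof}

\begin{remark}
For sets with one index each, Theorem~\ref{thm:decay} gives the
entrywise decay bound of~\cite[Theorem 2.3]{Lin}, with $K$ reduced to
$e^{\alpha^{2}}$.
\end{remark}

\section{Localized spectrum slicing}\label{sec:lss}

\subsection{Truncation as a case of decay}

We first show that the columns of $f(A)$ indexed by a set $E$ change
little when $A$ is modified far from $E$.

\begin{theorem}\label{thm:truncate}
Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian with
$\norm{A}_{2},\norm{B}_{2}\le 1$. Let $E$ be an index set and $m\ge 0$
an integer. If $A_{:,l}=B_{:,l}$ whenever $d_{A}(l,E)<m$, then
\[
  \norm{(f(A)-f(B))_{:,E}}_{2}\le 2e^{\alpha^{2}}\rho^{m+1}.
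\]
\end{theorem}

\begin{proof}
Conjugate $\mathrm{diag}(A,B)$ by the unitary matrix
$\frac{1}{\sqrt2}\bigl(\begin{smallmatrix}I&I\\ I&-I\end{smallmatrix}\bigr)$.
The result is a Hermitian matrix $H$ with $\norm{H}_{2}\le 1$, and
\[
  H=\frac12\begin{pmatrix}A+B&A-B\\ A-B&A+B\end{pmatrix},\qquad
  f(H)=\frac12\begin{pmatrix}f(A)+f(B)&f(A)-f(B)\\
  f(A)-f(B)&f(A)+f(B)\end{pmatrix}.
\]
If $l\le n$ and $d_{A}(l,E)<m$, then column $l$ of $H$ is $A_{:,l}$
followed by zeros, so $l$ has the same neighbors for $H$ as for $A$. A
path in the graph of $H$ that starts in $E$ therefore follows edges of
$A$ for its first $m$ steps. In particular it needs at least $m+1$ steps
to reach $\mc{I}=\{n+1,\ldots,2n\}$. Since
$(f(A)-f(B))_{:,E}=2f(H)_{\mc{I},E}$, the claim is
Theorem~\ref{thm:decay} with $r=m+1$.
\end{proof}

\subsection{Algorithm and error bound}

We recall the construction of~\cite[section 3.1]{Lin}. The indices
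$1,\ldots,n$ are partitioned into \textit{elements}
$E_{1},\ldots,E_{M}$. Each $E_{\kappa}$ has an \textit{extended element}
$Q_{\kappa}$, of which we require only that
\begin{equation}
  Q_{\kappa}\supseteq\{\,i : d_{A}(i,E_{\kappa})\le m\,\}.
  \label{eqn:Q}
\end{equation}
The $n\times n$ matrix $A_{\kappa}$ agrees with $A$ on
$Q_{\kappa}\times Q_{\kappa}$ and is zero elsewhere. Diagonalizing this
block gives
\begin{equation}
  A_{\kappa}X_{\kappa}=X_{\kappa}D_{\kappa},
  \label{eqn:eig}
\end{equation}
where $D_{\kappa}$ is diagonal and the columns of
$X_{\kappa}\in\mathbb{C}^{n\times\abs{Q_{\kappa}}}$ form an orthonormal
basis of the vectors supported in $Q_{\kappa}$. A truncated singular
value decomposition then provides factors with
\begin{equation}
  \norm{f(D_{\kappa})((X_{\kappa})_{Q_{\kappa},:})^{*}
  -\wt{U}_{\kappa}\wt{S}_{\kappa}\wt{V}_{\kappa}^{*}}_{2}\le\wt{\tau},
  \qquad
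  U_{\kappa}=X_{\kappa}\wt{U}_{\kappa},\quad
  V_{\kappa}=\wt{S}_{\kappa}\wt{V}_{\kappa}^{*}.
  \label{eqn:svd}
\end{equation}
The columns of $V_{\kappa}$ are indexed by $Q_{\kappa}$. The approximate
LSS operator is assembled from the blocks
\begin{equation}
  \wt{f}_{:,E_{\kappa}}=U_{\kappa}(V_{\kappa})_{:,E_{\kappa}},
  \qquad \kappa=1,\ldots,M.
  \label{eqn:ftilde}
\end{equation}
Since the rows of $U_{\kappa}$ outside $Q_{\kappa}$ vanish, this is the
matrix defined entrywise in~\cite[Eq.~(3.9)]{Lin}.

\begin{theorem}\label{thm:lss}
Let $A$ be Hermitian with eigenvalues in $[-1,1]$, let $m\ge 0$ be an
integer, and let $\wt{f}$ be given by
Eqs.~\eqref{eqn:Q}--\eqref{eqn:ftilde}. Then
\[
  \norm{f(A)-\wt{f}}_{\max}
  \le\max_{\kappa}\norm{(f(A)-\wt{f})_{:,E_{\kappa}}}_{2}
  \le 2e^{\alpha^{2}}\rho^{m+1}+\wt{\tau}
  \le 2K\rho^{\frac m2+1}+\wt{\tau}.
\]
\end{theorem}

\begin{proof}
The first inequality holds because the elements cover all columns, and
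the last because $e^{\alpha^{2}}<K$ and $\rho<1$. For the middle one,
fix $\kappa$. If $d_{A}(l,E_{\kappa})<m$, then $l$ and all its neighbors
lie in $Q_{\kappa}$, so $A$ and $A_{\kappa}$ have the same column $l$.
Also $\norm{A_{\kappa}}_{2}\le\norm{A}_{2}\le 1$.
Theorem~\ref{thm:truncate} gives
\[
  \norm{(f(A)-f(A_{\kappa}))_{:,E_{\kappa}}}_{2}
  \le 2e^{\alpha^{2}}\rho^{m+1}.
\]
By Eq.~\eqref{eqn:eig},
$f(A_{\kappa})v=X_{\kappa}f(D_{\kappa})X_{\kappa}^{*}v$ for every $v$
supported in $Q_{\kappa}$. Hence
\[
  f(A_{\kappa})_{:,Q_{\kappa}}-U_{\kappa}V_{\kappa}
  =X_{\kappa}\bigl(f(D_{\kappa})((X_{\kappa})_{Q_{\kappa},:})^{*}
  -\wt{U}_{\kappa}\wt{S}_{\kappa}\wt{V}_{\kappa}^{*}\bigr),
\]
which has norm at most $\wt{\tau}$ by Eq.~\eqref{eqn:svd}. Its columns
in $E_{\kappa}$ form $(f(A_{\kappa})-\wt{f})_{:,E_{\kappa}}$, and the
triangle inequality completes the proof.
\end{proof}

Two remarks explain how our hypotheses match those of~\cite{Lin}.

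\begin{remark}
The definition of $Q_{\kappa}$ in~\cite[Eq.~(3.2)]{Lin} is printed as
asking that $i$ be within distance $m$ of \emph{all} $j\in E_{\kappa}$.
The proof there uses that indices outside $Q_{\kappa}$ are at distance
more than $m$ from $E_{\kappa}$, so \emph{some} $j\in E_{\kappa}$ is
meant. This is Eq.~\eqref{eqn:Q} with equality. On the literal reading,
$A=0$, $\mu=0$, $M=1$ and $n\ge 2$ would give $Q_{1}=\emptyset$ and an
error of $1$ for every $m$.
\end{remark}

\begin{remark}
As in the proof in~\cite{Lin}, the local
eigen-decomposition~\eqref{eqn:eig} is complete. In computations one
keeps only the eigenvalues in $(\mu-c\sigma,\mu+c\sigma)$ for some
$c>0$. The discarded part of $X_{\kappa}f(D_{\kappa})X_{\kappa}^{*}$ has
norm at most $e^{-c^{2}}$, so Theorem~\ref{thm:lss} then holds with
$\wt{\tau}+e^{-c^{2}}$ in place of $\wt{\tau}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

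For a Hermitian matrix with spectrum in $[-1,1]$, the decay of the LSS
operator and the accuracy of its divide-and-conquer approximation both
follow from Eq.~\eqref{eqn:key}. That inequality is specific to the
Gaussian, whereas polynomial approximation treats all analytic functions
alike. The doubling step uses no property of $f$. For any other filter,
a decay estimate valid for all Hermitian matrices of norm at most one
gives a truncation estimate in the same way, at the cost of a factor of
two.

\end{document}
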